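\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\MD}{\mathsf{L}}
\newcommand{\toP}{\xrightarrow{\,P\,}}

\title{A Short Proof of Posterior Concentration for Semi-Modular Inference in Copula Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Semi-modular inference lets each marginal of a copula model inform the copula parameters to a degree set by its own influence parameter. Kock, Frazier, Smith and Nott (2026) give concentration rates for the resulting posterior, using a variational argument for the copula parameters and Gaussian integral estimates for the marginal parameters. We replace both arguments by one elementary inequality, applied once to each stage of the posterior. This is possible because the prior mass condition for the first stage implies its counterpart for the second. For the copula parameters we recover the stated result, with an exponentially small posterior tail. For the marginal parameters the stated radius contains a factor $M_n$ that must be ``large enough''. Under the conditions used in the original proof, we determine exactly which divergent sequences qualify. An example shows that not all of them do.
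\end{abstract}

\section{Introduction}
When a copula model is fitted by conventional Bayesian methods, a poorly chosen marginal can distort the estimated dependence. Cutting feedback removes this effect \citep{Smith2025}, and semi-modular inference \citep[SMI;][]{CarNic2020} removes it in part. \citet{Kock2026}, hereafter KFSN, construct a semi-modular posterior (SMP) with one influence parameter for each marginal. Their Theorem~1 states that the SMP concentrates, at given rates, on a point that depends on these parameters.

Their proof has two parts. For the copula parameters, it bounds the posterior mean of the excess loss through the variational characterization of a Gibbs posterior, an exchange of expectation and infimum, and the Kullback--Leibler divergence of a truncated prior. For the marginal parameters, it starts afresh and compares the numerator and denominator of the conditional posterior with Gaussian integrals. We know of no other proof.

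Here a single inequality with a one-line proof handles both parts. The inequality is not new. It is the accuracy bound for the exponential mechanism of \citet{McSTal2007}, with an allowance for error in the loss. It is also the simplest case of the numerator and denominator method of \citet{Schwartz1965}, which \citet{Miller2021} and \citet{MarSyr2022} apply to generalized posteriors. Our contribution is to observe that it suffices for the whole theorem, because comparing the volumes of two balls carries the prior mass condition from the first stage to the second. We center the second stage at the conditional loss minimizer, as \citet{FraNot2025} do for cut posteriors; see also \citet{Kleijn2013} for this idea in semiparametric models.

The statement about the marginal parameters needs some care. The proof of KFSN uses two of their assumptions more broadly than they are printed. We use them no more broadly than that proof does, and mark both places in Appendix~\ref{app:proof}. Their proof also replaces the limiting parameter value by the conditional minimizer without bounding the difference. We do not make this replacement, and show that it can lead to a false conclusion.

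Section~\ref{sec:background} defines the SMP, Section~\ref{sec:theory} states and interprets the theorem, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proof} contains the assumptions and the entire proof. Appendix~\ref{app:examples} gives two counterexamples, on which the proof does not depend.

\section{Background}\label{sec:background}
\subsection{Copula models}
The data $\mathcal D=\{y_1,\dots,y_n\}$ are independent draws from a distribution on $\mathbb R^d$ with continuous marginals. The fitted model, which may be misspecified, has density
\[
f(y;\psi,\eta)=c\{F_1(y_1;\eta_1),\dots,F_d(y_d;\eta_d);\psi\}\prod_{j=1}^d f_j(y_j;\eta_j).
\]
Here $c$ is a copula density with parameter $\psi\in\Psi\subseteq\mathbb R^{d_\psi}$, and $\eta\in\mathcal E\subseteq\mathbb R^{d_\eta}$ collects the marginal parameters. The prior $\Pi$ has density $p(\psi)p(\eta\mid\psi)$, and $\Pi_\psi$ is the conditional prior of $\eta$. We write
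\[
\ell_n(\eta,\psi)=-\frac1n\sum_{i=1}^n\log f(y_i;\psi,\eta).
\]

\subsection{The semi-modular posterior}
Fix influence parameters $\gamma\in[0,1]^d$, and let $r(y_{ij})$ be the rank of $y_{ij}$ among $y_{1j},\dots,y_{nj}$. Let $\varphi=(\psi,\widetilde\eta)$, where $\widetilde\eta$ is an auxiliary copy of $\eta$. To observation $i$, KFSN attach the box whose $j$th side is
\[
\gamma_jF_j(y_{ij};\widetilde\eta_j)+(1-\gamma_j)\left[\frac{r(y_{ij})-1}{n+1},\frac{r(y_{ij})}{n+1}\right].
\]
With $\bar c_i(\varphi)$ the average of $c(\cdot\,;\psi)$ over this box, the SMI loss is
\[
\MD_n(\varphi)=-\frac1n\sum_{i=1}^n\Big\{\log\bar c_i(\varphi)+\sum_{j=1}^d\log f_j(y_{ij};\widetilde\eta_j)\Big\}.
\]
Averaging instead of integrating changes the loss by a constant, and also covers sides with $\gamma_j=1$. At $\gamma=(1,\dots,1)$ the loss is $\ell_n$.

Given the data, let $Q_n$ be the law of $(\varphi,\eta)$ defined by the two stages
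\[
Q_n(\dt\varphi)\propto e^{-n\MD_n(\varphi)}\,\Pi(\dt\varphi),\qquad
Q_n(\dt\eta\mid\varphi)\propto e^{-n\ell_n(\eta,\psi)}\,\Pi_\psi(\dt\eta).
\]
The SMP $p_{\mathrm{SMI},\gamma}(\eta,\psi\mid\mathcal D)$ is the density of $(\eta,\psi)$ under $Q_n$. We suppress dependence on $\gamma$, and take all functions and suprema to be measurable.

\section{Theoretical behavior of the SMP}\label{sec:theory}
\subsection{Concentration results}
Let $\MD=\E\MD_n$ and $\mathcal L=\E\ell_n$. If $\E\MD_n$ varies with $n$, then $\MD$ may be either this function or its limit, provided that the constants in the assumptions do not depend on $n$. Let $\varphi_0=(\psi_0,\widetilde\eta_0)$ minimize $\MD$. For $\psi$ near $\psi_0$, let $\eta_\star(\psi)$ minimize $\mathcal L(\cdot,\psi)$, and put $\eta_0=\eta_\star(\psi_0)$. For other $\psi$, set $\eta_\star(\psi)=\eta_0$.

Statements \eqref{eq:psi} and \eqref{eq:eta} below are the two conclusions of Theorem~1 of KFSN.

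\begin{theorem}\label{thm:main}
Under Assumptions 1, 2, 3(i) and 4 in Appendix~\ref{app:proof}, there are $C,\alpha>0$ such that, for every $M_n\to\infty$,
\begin{equation}\label{eq:psi}
Q_n\{\|\psi-\psi_0\|>CM_n^\alpha r_n^\alpha\}\toP0.
\end{equation}
Under Assumptions 1--5, for $M_n$ large enough and some $C>0$,
\begin{equation}\label{eq:eta}
Q_n\{\|\eta-\eta_0\|>C\sqrt{M_nr_n}\}\toP0.
\end{equation}
More precisely, there is $C'>0$ such that every $M_n\to\infty$ satisfies
\begin{equation}\label{eq:cond}
Q_n\{\|\eta-\eta_\star(\psi)\|>C'\sqrt{M_nr_n}\}\toP0,
\end{equation}
and such a sequence satisfies \eqref{eq:eta} for some $C$ if and only if, for some $C''$,
\begin{equation}\label{eq:drift}
Q_n\{\|\eta_\star(\psi)-\eta_0\|>C''\sqrt{M_nr_n}\}\toP0.
\end{equation}
\end{theorem}

\subsection{Interpretation of the theorem}
Condition \eqref{eq:drift} says that $M_n$ is large enough when the radius covers the uncertainty that $\eta$ inherits from $\psi$. For example, suppose that $\|\eta_\star(\psi)-\eta_0\|=O(\|\psi-\psi_0\|^\beta)$ for some $\beta>0$. Applying \eqref{eq:psi} to the sequence $(M_nr_n^{1-2\alpha\beta})^{1/(2\alpha\beta)}$ shows that \eqref{eq:drift}, and hence \eqref{eq:eta}, holds whenever
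\[
M_n\to\infty\quad\text{and}\quad M_nr_n^{1-2\alpha\beta}\to\infty.
\]
In the regular case $\alpha=1/2$, $\beta=1$, every divergent sequence qualifies.

The proof of KFSN asks only that $M_n\to\infty$. It does so by changing $\|\eta-\eta_0\|$ to $\|\eta-\eta_\star(\psi)\|$ when it bounds the numerator, so the statement that it addresses is \eqref{eq:cond}. In Case~I of Appendix~\ref{app:examples}, all the assumptions hold and \eqref{eq:eta} fails for $M_n=\log n$. No proof can therefore give \eqref{eq:eta} for all divergent sequences.

\section{Conclusion}\label{sec:conc}
Each stage of the SMP is a Gibbs measure whose loss is uniformly close to its mean, and whose prior puts enough mass near the minimizer. These two facts give both concentration rates. The proof uses no property of copulas or ranks, so it applies to any two-stage posterior of this form that meets the assumptions.

\appendix
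\section*{Appendix}

\section{Theory}
\subsection{Assumptions and proof of the main result}\label{app:proof}
Define the excess losses of the two stages,
\[
K(\varphi)=\MD(\varphi)-\MD(\varphi_0),\qquad
H_\psi(\eta)=\mathcal L(\eta,\psi)-\mathcal L\{\eta_\star(\psi),\psi\}.
\]
The assumptions are numbered as in KFSN. We need them only at the given $\gamma$.

\begin{assumption}
$\gamma\in[0,1]^d\setminus\{0,1\}^d$.
\end{assumption}

\begin{assumption}
(i) $\MD$ exists on $\Psi\times\mathcal E$.
(ii) For each $\rho>0$, $K$ is bounded below by a positive constant on $\{\|\varphi-\varphi_0\|>\rho\}$.
(iii) For some $C,\alpha>0$, $\|\varphi-\varphi_0\|\le CK(\varphi)^\alpha$ in a neighborhood of $\varphi_0$.
\end{assumption}

\begin{assumption}
For a positive sequence $r_n\to0$,
(i) $\E\sup|\MD_n-\MD|=O(r_n)$, and
(ii) $\E\sup|\ell_n-\mathcal L|=O(r_n)$. Both suprema are over the parameter space.
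\end{assumption}

\begin{assumption}
For large $n$, $nr_n\ge1$ and $\Pi\{K\le r_n\}\ge e^{-nr_n}$.
\end{assumption}

\begin{assumption}
There are a ball $N$ about $\psi_0$ and positive constants $\delta,\underline c,\overline c,\underline c_p,\overline c_p$ such that the following hold for all $\psi\in N$.
\begin{enumerate}
\item[(i)] $\eta_\star(\psi)$ exists, and $V_\psi=\{\eta:\|\eta-\eta_\star(\psi)\|\le\delta\}$ lies in $\mathcal E$.
\item[(ii)] $\underline c\|\eta-\eta_\star(\psi)\|^2\le H_\psi(\eta)\le\overline c\|\eta-\eta_\star(\psi)\|^2$ on $V_\psi$.
\item[(iii)] $p(\eta\mid\psi)\le\overline c_p$ on $\mathcal E$, and $p(\eta\mid\psi)\ge\underline c_p$ on $V_\psi$.
\item[(iv)] $H_\psi\ge\underline c\delta^2$ outside $V_\psi$.
\end{enumerate}
\end{assumption}

Assumption~4 is the only instance of their prior mass condition that KFSN use. We omit their requirement that $r_n=O(n^{-1/2})$.

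Parts 3(ii) and 5(iv) are not in their printed list, but their proof for $\eta$ uses both. It applies Assumption~3 to $\ell_n$ in its last step, which is 3(ii). It applies the lower bound of 5(ii) on all of $\mathcal E$ in its numerator estimate, which is stronger than 5(iv). Appendix~\ref{app:primitive} derives 3(ii) from a uniform version of 3(i). Case~II of Appendix~\ref{app:examples} shows that the SMP can be inconsistent without 5(iv). Neither part is used below for \eqref{eq:psi}, or for the bare assertion that \eqref{eq:eta} holds once $M_n$ is large enough.

\begin{lemma}\label{lem:ratio}
Let $\mu$ be a probability measure and let $Q(\dt x)\propto e^{-ng(x)}\mu(\dt x)$. Suppose that $G\ge0$, that $|g-g_0-G|\le R$ for constants $g_0$ and $R$, and that $\mu\{G\le r\}\ge e^{-Bnr}$ for some $r,B>0$. Then, for every $M>0$,
\[
Q\{G>Mr\}\le\exp\{-nr(M-1-B-2R/r)\}.
\]
\end{lemma}
\begin{proof}
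Subtracting $g_0$ from $g$ leaves $Q$ unchanged, so take $g_0=0$. Then
\[
Q\{G>Mr\}\le\frac{\int_{G>Mr}e^{-ng}\,\dt\mu}{\int_{G\le r}e^{-ng}\,\dt\mu}
\le\frac{e^{-n(Mr-R)}}{e^{-n(r+R)}\,e^{-Bnr}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events in \eqref{eq:psi} and \eqref{eq:cond} shrink as $M_n$ grows. In Steps 1 and 2 we may therefore replace $M_n$ by $\min(M_n,r_n^{-1/2})$, so that $M_nr_n\to0$. Throughout, $n$ is large.

\medskip\noindent\textbf{Step 1: copula parameters.}
By Assumptions 2(ii) and 2(iii), for all small $t>0$,
\begin{equation}\label{eq:level}
K(\varphi)\le t\quad\Longrightarrow\quad\|\varphi-\varphi_0\|\le Ct^\alpha.
\end{equation}
By Assumption 3(i), $R_n=\sup|\MD_n-\MD|$ is $O_P(r_n)$. Assumption~4 lets us apply Lemma~\ref{lem:ratio} to $(\mu,g,G)=(\Pi,\MD_n,K)$ with $B=1$:
\begin{equation}\label{eq:tail}
Q_n\{K>M_nr_n\}\le\exp\{-nr_n(M_n-2-2R_n/r_n)\}\toP0.
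\end{equation}
With \eqref{eq:level}, this proves \eqref{eq:psi}. In particular, $Q_n\{\psi\notin N\}\toP0$.

\medskip\noindent\textbf{Step 2: marginal parameters.}
By \eqref{eq:level}, the event $\{K\le r_n\}$ confines $\psi$ to $N$ and $\widetilde\eta$ to a ball of radius $Cr_n^\alpha$. By Assumptions 5(i) and 5(ii), for $\psi\in N$ the set $\{H_\psi\le r_n\}$ contains the ball of radius $(r_n/\overline c)^{1/2}$ about $\eta_\star(\psi)$. The density bounds in 5(iii) thus give constants $c_1,c_2>0$ with
\[
e^{-nr_n}\le\Pi\{K\le r_n\}\le c_1r_n^{\alpha d_\eta},
\qquad
\Pi_\psi\{H_\psi\le r_n\}\ge c_2r_n^{d_\eta/2}.
\]
Since $nr_n\ge1$, there is a constant $B$ such that, for all $\psi\in N$,
\[
\Pi_\psi\{H_\psi\le r_n\}\ge c_2\,(e^{-nr_n}/c_1)^{1/(2\alpha)}\ge e^{-Bnr_n}.
\]
By Assumption 3(ii), $R_n'=\sup|\ell_n-\mathcal L|$ is $O_P(r_n)$. Apply Lemma~\ref{lem:ratio} to $(\Pi_\psi,\ell_n(\cdot,\psi),H_\psi)$ and average over $\psi\in N$:
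\[
Q_n\{\psi\in N,\ H_\psi(\eta)>M_nr_n\}\le\exp\{-nr_n(M_n-1-B-2R_n'/r_n)\}\toP0.
\]
If $\psi\in N$ and $H_\psi(\eta)\le M_nr_n<\underline c\delta^2$, then $\|\eta-\eta_\star(\psi)\|^2\le M_nr_n/\underline c$ by 5(iv) and 5(ii). This proves \eqref{eq:cond} with $C'=\underline c^{-1/2}$.

\medskip\noindent\textbf{Step 3: change of center.}
Given \eqref{eq:cond}, the triangle inequality shows that \eqref{eq:eta} and \eqref{eq:drift} are equivalent, with $C'$ added to the constant in either direction. Finally, $\|\eta-\eta_0\|$ is finite, so for each $n$ there is $m_n$ with $\E Q_n\{\|\eta-\eta_0\|>\sqrt{m_nr_n}\}\le1/n$. Every sequence $M_n\ge m_n$ satisfies \eqref{eq:eta}.
\end{proof}

When $M_n\to\infty$, the bound in \eqref{eq:tail} is at most $e^{-nM_nr_n/2}$ with probability tending to one. For fixed $M\ge4$, splitting on the event $R_n\le Mr_n/4$ gives $\E Q_n\{K>Mr_n\}\le e^{2-M/2}+O(1/M)$. After rescaling $M$ and using \eqref{eq:level}, this is also the bound in expectation in the appendix of KFSN.

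\subsection{Primitive conditions for Assumption 3(ii)}\label{app:primitive}
\begin{lemma}
Suppose that each $c(\cdot\,;\psi)$ is positive and continuous on $(0,1)^d$, and that all $F_j(y_{ij};\eta_j)$ lie in $(0,1)$. If $\E\sup|\MD_n-\MD|\le Ar_n$ for every $\gamma$ in Assumption~1, then Assumption 3(ii) holds.
\end{lemma}
\begin{proof}
Let primes denote losses computed from an independent sample. As $\gamma\to(1,\dots,1)$ along a sequence, $\MD_n\to\ell_n$ pointwise. By Jensen's inequality and Fatou's lemma,
\[
\E\sup|\ell_n-\mathcal L|\le\E\sup|\ell_n-\ell_n'|\le\liminf_\gamma\E\sup|\MD_n-\MD_n'|\le2Ar_n.\qedhere
\]
\end{proof}

\section{Two counterexamples}\label{app:examples}
Case~I shows that \eqref{eq:drift} is not automatic, and Case~II shows that Assumption 5(iv) cannot be dropped.

\medskip\noindent\textbf{Data generating process:}
Let $d=2$ and $y_{i1}=y_{i2}=x_i$, with the $x_i$ independent and uniform on $(0,1)$. Put $Z=n^{-1}\sum_ix_i-1/2$.

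\medskip\noindent\textbf{Statistical model:}
Take $\Psi=[-1,1]$ and $\mathcal E=(-0.1,0.1)$, with a uniform prior. Let $b(\eta)=0.9e^{-\eta^2}$ and
\[
\begin{array}{lll}
\text{Case I:}&\lambda(\psi)=\max(\psi,0),&a(\eta)=0.03+\eta/10;\\
\text{Case II:}&\lambda(\psi)=\mathbf 1\{\psi>0\},&a(\eta)=0.03-100\eta^4.
\end{array}
\]
The second marginal is uniform on $(0,1)$. The first is uniform on a larger interval, with
\[
F_1(y;\eta)=\tfrac12-a(\eta)+b(\eta)(y-\tfrac12),\qquad 0\le y\le1.
\]
Since $0.02\le a\le0.04$ and $0.89\le b\le0.9$, these values lie in $(0,1)$ and within $1/8$ of $y$.

We use a periodic copula \citep{AlfBri2005}, $c(u;\psi)=h_\psi(u_2-u_1)$. The function $h_\psi$ has period one and equals $\exp\{-\psi^6-\lambda(\psi)x\}$ for $|x|\le1/4$. On the rest of the period it equals the constant that makes its integral one. This constant is at least $0.7$, so $c$ is a copula density, and $|\log h_\psi|=O\{\psi^6+\lambda(\psi)\}$ uniformly.

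\medskip\noindent\textbf{The losses:}
We drop the constant $-\log0.9$. Direct substitution gives
\begin{equation}\label{eq:ell}
\ell_n(\eta,\psi)=\psi^6+\eta^2+\lambda(\psi)\big[a(\eta)+\{1-b(\eta)\}Z\big].
\end{equation}
Let $E_n$ be the event that, for every $i$, the whole interval $[r(x_i)-1,r(x_i)]/(n+1)$ is within $1/8$ of $x_i$. The empirical distribution function $\widehat F_n$ satisfies $\Pr\{\sup_{x\in[0,1]}|\widehat F_n(x)-x|>t\}\le2e^{-2nt^2}$ \citep{Massart1990}, so $\Pr(E_n^c)$ is exponentially small.

On $E_n$, every box lies in $\{|u_2-u_1|\le1/4\}$. The average of $c$ over a box is then its value at the center times $1+O(\lambda^2n^{-2})$. The midpoints of the rank intervals have mean $1/2-1/(2n+2)$. Hence, uniformly on $E_n$,
\begin{multline}\label{eq:Ln}
\MD_n(\varphi)=\psi^6+\widetilde\eta^2\\
+\lambda(\psi)\Big[\gamma_1a(\widetilde\eta)+\{\gamma_2-\gamma_1b(\widetilde\eta)\}Z+\frac{\gamma_2-\gamma_1}{2n+2}+O(n^{-2})\Big].
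\end{multline}

\medskip\noindent\textbf{Checking the assumptions:}
Let $\gamma$ be any value allowed by Assumption~1. The losses are bounded, so \eqref{eq:ell} and \eqref{eq:Ln} give Assumption~3 with $r_n=n^{-1/2}$. Using the bound on $\log h_\psi$ off $E_n$,
\[
\E\MD_n(\varphi)=\{1+o(1)\}\psi^6+\widetilde\eta^2+\lambda(\psi)\Big[\gamma_1a(\widetilde\eta)+\frac{\gamma_2-\gamma_1}{2n+2}+O(n^{-2})\Big].
\]
The square bracket is positive for large $n$, because $\gamma\ne(0,0)$. For either reading of $\MD$ we thus have $\varphi_0=(0,0)$ and $K\ge\psi^6/2+\widetilde\eta^2$. This gives Assumption~2 with $\alpha=1/6$. For $\psi\le0$ we have $K\le2\psi^6+\widetilde\eta^2$. So $\Pi\{K\le r_n\}$ is at least a constant times $r_n^{2/3}$, which gives Assumption~4.

Take $\delta=0.04$. In Case~I, $\eta_\star(\psi)=-\lambda(\psi)/20$ and $H_\psi(\eta)=\{\eta-\eta_\star(\psi)\}^2$, so all of Assumption~5 holds. In Case~II, $\eta_\star\equiv0$ and $H_\psi(\eta)=\eta^2-100\lambda(\psi)\eta^4$, so 5(i)--(iii) hold. In both cases $\eta_0=0$.

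\medskip\noindent\textbf{Results:}
Set $\gamma=(0,1/2)$ and work on the event $E_n\cap\{Z\le-n^{-1/2}\}$. Its probability has a positive limit by the central limit theorem. By \eqref{eq:Ln}, the posterior density of $\psi$ is within constant factors of the density proportional to
\[
e^{-n\psi^6}\,e^{-n\lambda(\psi)Z/2}.
\]
Under the first factor alone, $\psi$ is symmetric with scale $n^{-1/6}$, so the mass above $n^{-1/5}$ tends to $1/2$. The second factor is nondecreasing in $\psi$, and so cannot reduce this mass. Hence $Q_n\{\psi>n^{-1/5}\}\ge\kappa$ for a constant $\kappa>0$ and all large $n$.

In Case~I it follows that $Q_n\{|\eta_\star(\psi)-\eta_0|>n^{-1/5}/20\}\ge\kappa$. Thus \eqref{eq:drift} fails for every constant if $M_n=o(n^{1/10})$. By Theorem~\ref{thm:main}, \eqref{eq:eta} fails for every $C$ and every such divergent sequence.

In Case~II, for $\psi>0$, \eqref{eq:ell} gives
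\[
\ell_n(\eta,\psi)-\ell_n(0,\psi)=\eta^2-100\eta^4+0.9(1-e^{-\eta^2})Z.
\]
This is nonnegative for $|\eta|\le0.05$, because $|Z|\le1/2$. It is at most $O(1/n)-0.008n^{-1/2}$ for $\eta$ within $1/n$ of $0.1$. The conditional posterior mass of $\{|\eta|\le0.05\}$ is therefore $O(ne^{-0.008\sqrt n})$, and $Q_n\{|\eta-\eta_0|>0.05\}\ge\kappa-o(1)$. The SMP is inconsistent for $\eta_0$, even though $\eta_\star$ is constant.

\end{document}
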